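\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp majorization conditions for $EG_2$ extremes]{Sharp conditions for ordering the highest and lowest order statistics of exponentiated Gumbel type-II components by matrix majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent exponentiated Gumbel type-II components with a common inner shape parameter. Chain majorization of the outer shapes $\alpha_i$ and scales $\theta_i$ is known to order the extremes stochastically if the two rows stay oppositely ordered along the chain and, for the maximum, all $\alpha_i\ge1$. We replace these assumptions by conditions on pairs of components. They are sufficient under every doubly stochastic transformation, and necessary when component types may be repeated. For $\theta_i<\theta_j$ put $r=\theta_j/\theta_i$ and $a=\alpha_j/\alpha_i$. The condition for the minimum is $a\le r\log r/(r-1)$. The condition for the maximum is $\alpha_i\ge c(a,r)$. The implicitly defined threshold $c$ is at most one for $a\le1$, is zero for $|a-1|\ge(r-1)/\sqrt2$, and is infinite exactly on an interval $1<a\le\sigma(r)$, which we determine. For each fixed sample size we also characterize the matrices for which majorization orders the minimum in the failure rate or likelihood ratio order, and those for which row majorization orders the maximum stochastically.
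\end{abstract}

\maketitle

\section{Introduction}

A series system with component lifetimes $X_1,\dots,X_n$ lives for the time $X_{1:n}=\min_iX_i$, and a parallel system for the time $X_{n:n}=\max_iX_i$. A basic question in reliability is how these lifetimes react when the components are made more alike. If each component has two varying parameters, the usual way to make them more alike is to multiply the parameter matrix by a doubly stochastic matrix. We ask for which starting matrices this always has an effect in the same direction.

We work with the exponentiated Gumbel type-II law of Okorie et al.\ \cite{Ok}. We write $X\sim EG_2(\theta,\phi,\alpha)$ if
\[
P(X>x)=\bigl(1-e^{-\theta x^{-\phi}}\bigr)^\alpha,\qquad x>0,
\]
with scale $\theta>0$, inner shape $\phi>0$ and outer shape $\alpha>0$. Throughout, $X_i\sim EG_2(\theta_i,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta_i^*,\phi,\alpha_i^*)$ form two samples with the same $\phi$ and with parameter matrices
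\[
A=\begin{bmatrix}\alpha_1&\cdots&\alpha_n\\ \theta_1&\cdots&\theta_n\end{bmatrix},\qquad
B=\begin{bmatrix}\alpha_1^*&\cdots&\alpha_n^*\\ \theta_1^*&\cdots&\theta_n^*\end{bmatrix}.
\]
The variables within each sample are independent, except in Corollary \ref{cor:dep}.

Let $\mathcal S_n$ be the set of matrices with $(\alpha_i-\alpha_j)(\theta_i-\theta_j)\le0$ for all $i,j$, and let $\mathcal T_n$ consist of the matrices in $\mathcal S_n$ with all $\alpha_i\ge1$. Biswas \cite[Theorems 3.8--3.11]{Bi}, first in joint work with Gupta, proved the following for $B$ obtained from $A$ by a chain of $T$-transforms. If $A$ and all intermediate matrices lie in $\mathcal S_n$, then $X_{1:n}\le_{st}X^*_{1:n}$. If they lie in $\mathcal T_n$, then $X_{n:n}\ge_{st}X^*_{n:n}$.

The variable $X^{-\phi}$ is generalized exponential, so work on that law applies here, with minima and maxima interchanged. Chain majorization was studied for it by Balakrishnan, Haidari and Masoumifard \cite{BHM}. In our notation, Kundu et al.\ \cite{Ku} obtained the usual stochastic and failure rate orders of minima under weak majorization conditions on the scales, for a common shape vector ordered oppositely to them. Haidari, Payandeh Najafabadi and Balakrishnan \cite{H1,H2} allowed different shape vectors and a generalized gamma baseline, using weak, weighted and unordered majorization. Stronger orders are known when the second sample has equal scales, or when both samples split into two homogeneous groups \cite{H1,H2,Ku,Ma,ZB}.

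We determine how far the theorem of \cite{Bi} extends. For two columns with $\theta_i<\theta_j$, write
\begin{equation}\label{ar}
r=\theta_j/\theta_i>1,\qquad a=\alpha_j/\alpha_i .
\end{equation}
Thus $A\in\mathcal S_n$ means that $a\le1$ for all such pairs. In the following list $B=AP$, where $P$ is an arbitrary doubly stochastic matrix. Nothing is assumed about intermediate matrices.
\begin{enumerate}
\item We have $X_{1:n}\le_{st}X^*_{1:n}$ if all pairs satisfy $a\le r\log r/(r-1)$. This bound exceeds $1$, so the rows of $A$ may increase together (Theorem \ref{th:min}).
\item The minima are ordered in the failure rate order for all $P$ exactly when $A\in\mathcal S_n$. For the likelihood ratio order the exact additional requirement is that the $\theta_i$ take at most two values (Theorem \ref{th:strong}).
\item We have $X_{n:n}\ge_{st}X^*_{n:n}$ if all pairs satisfy $\alpha_i\ge c(a,r)$, for a threshold $c$ defined in Section \ref{sec:chain}. We find exactly where $c$ is finite. If all pairs satisfy $|a-1|\ge(r-1)/\sqrt2$, neither opposite ordering nor a lower bound on the shapes is needed (Theorems \ref{th:max} and \ref{th:c}).
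\end{enumerate}
The conditions in (1) and (3) cannot be weakened as conditions on pairs: a violating pair of columns, suitably repeated, gives a counterexample even for chain majorization.

The reduction to pairs uses the splitting of a distribution into two-point distributions with the same mean. We borrow this idea from work on optimal disclosure by Rayo and Segal \cite{RS} and by Kolotilin, Corrao and Wolitzky \cite[Theorem 2]{KCW}.

Section \ref{sec:pre} contains definitions and lemmas. Section \ref{sec:vec} treats majorization of the two rows separately, and Section \ref{sec:chain} proves the results above. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The words increasing and decreasing are used in the weak sense.

\begin{definition}
Let $X,Y$ have distribution functions $F,G$, survival functions $\overline F,\overline G$ and densities $f,g$ on $(0,\infty)$. Then $X\le_{st}Y$ if $\overline F\le\overline G$. We write $X\le_{fr}Y$, $X\le_{rf}Y$ or $X\le_{lr}Y$ if, respectively, $\overline G/\overline F$, $G/F$ or $g/f$ is increasing. These are the failure rate, reversed failure rate and likelihood ratio orders.
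\end{definition}

The order $\le_{lr}$ implies $\le_{fr}$ and $\le_{rf}$, and each of these implies $\le_{st}$; see \cite{SS}.

\begin{definition}[see \cite{MOA}]
We write $A>B$ if $B=AP$ with $P$ doubly stochastic. We write $A\gg B$ if $P$ can be taken to be a product of $T$-transforms $wI+(1-w)\Pi$, where $0\le w\le1$ and $\Pi$ is a transposition. We write $A>^{row}B$ if each row of $A$ majorizes the corresponding row of $B$.
\end{definition}

One has $A\gg B\Rightarrow A>B\Rightarrow A>^{row}B$. Let $\bar A$ be the matrix all of whose columns equal the mean column of $A$. Then $A\gg\bar A$. Indeed, mixing the first column with columns $j=2,\dots,n$ in turn, with weight $1/j$ on column $j$, turns it into the mean column. The other columns then have the same mean, and induction applies.

\begin{definition}
A \emph{replication} of $A$ is a $2\times N$ matrix, with $N\ge1$ arbitrary, each of whose columns is a column of $A$. In particular, $A$ is a replication of itself.
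\end{definition}

The first lemma is the splitting argument mentioned in the introduction.

\begin{lemma}\label{l:pair}
Let $f(\alpha,\theta)$ be continuous on $(0,\infty)^2$ and convex in $\alpha$. Let $v_1,\dots,v_n$ be the columns of $A$, and let $f[M]$ denote the sum of $f$ over the columns of a matrix $M$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f((1-w)v_i+wv_j)\le(1-w)f(v_i)+wf(v_j)$ whenever $\theta_i<\theta_j$ and $0\le w\le1$.
\item[(b)] $f(\sum p_iv_i)\le\sum p_if(v_i)$ for every probability vector $p$.
\item[(c)] $f[B']\le f[A']$ whenever $A'$ is a replication of $A$ and $A'>B'$.
\item[(d)] $f[B']\le f[A']$ whenever $A'$ is a replication of $A$ and $A'\gg B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a). Put $\mu=\sum p_i\theta_i$ and
$d=\sum_{\theta_i<\mu}p_i(\mu-\theta_i)=\sum_{\theta_j>\mu}p_j(\theta_j-\mu)$.
With $e_i$ the unit vectors,
\[
p=\sum_{\theta_i=\mu}p_ie_i+\sum_{\theta_i<\mu<\theta_j}\frac{p_ip_j(\theta_j-\theta_i)}{d}\cdot
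\frac{(\theta_j-\mu)e_i+(\mu-\theta_i)e_j}{\theta_j-\theta_i},
\]
where the second sum is omitted if $d=0$. Thus $p$ is a mixture of distributions on one or two columns, each having mean scale $\mu$. Apply the convexity of $f(\cdot,\mu)$ to their barycentres, and then apply (a) to each two-point distribution. This gives (b).

Applying (b) to each column of $B'$ and summing gives (c), which implies (d). Finally, let $A'$ consist of $N-m$ copies of $v_i$ and $m$ copies of $v_j$, and let $B'=\overline{A'}$. Then (d) gives (a) for $w=m/N$, and continuity gives it for all $w$.
\end{proof}

For $z,\alpha>0$ and $t\in\mathbb R$, define
\[
L(z)=-\log(1-e^{-z}),\quad \Lambda(\alpha,z)=L(\alpha L(z)),\quad
\psi(t)=\frac{t}{e^t-1},\quad \chi(z)=\frac{\psi(z)}{L(z)},
\]
with $\psi(0)=1$, and put $\ell(t)=L(e^t)$. Note that $L(L(z))=z$, that $zL'(z)=-\psi(z)$, and that $L(z)=-\log z+o(1)$ as $z\to0$. Also $e^zL(z)=\sum_{j\ge1}e^{-(j-1)z}/j$ decreases strictly from $\infty$ to $1$. With $y=x^{-\phi}$,
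\begin{equation}\label{laws}
-\log P(X_{1:n}>x)=\sum_i\alpha_iL(\theta_iy),\qquad
-\log P(X_{n:n}\le x)=\sum_i\Lambda(\alpha_i,\theta_iy).
\end{equation}

Part (iii) of the next lemma essentially restates lemmas used in \cite{BHM,Bi}.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(i)] Each of the functions $p=\psi$ and $p=-\psi'$ is positive and log-concave on $\mathbb R$, with $p'<0$. Hence $zp'(z)/p(z)$ is strictly decreasing for $z>0$.
\item[(ii)] The function $\ell$ is decreasing and convex, and $\chi$ is strictly increasing. For $r>1$, the ratio $L(z)/L(rz)$ increases strictly from $1$ to $\infty$.
\item[(iii)] The function $\Lambda$ is convex in $\log\alpha$, and $\Lambda_{\alpha\alpha}>0$. The derivative $\Lambda_z$ is positive and strictly decreasing in $\alpha$, and $\Lambda(1,z)=z$. In $z$, the function $\Lambda$ is convex for $\alpha\ge1$ and strictly concave for $\alpha<1$.
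\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S(t)=1/(1+e^t)$ and $s=-S'$. Both are positive and log-concave. We have
\[
(S*S)(t)=\int_0^\infty\frac{du}{(1+u)(u+e^t)}=\psi(t),
\]
so $-\psi'=S*s$ and $\psi''=s*s$. Convolution preserves log-concavity \cite{Pr}.

(ii) First, $\ell'(t)=-\psi(e^t)$ is negative and increasing. By (i), $\psi(uz)/\psi(z)$ is strictly decreasing in $z$ for $u>1$. Hence so is
\[
\frac1{\chi(z)}=\int_1^\infty\frac{\psi(uz)}{\psi(z)}\,\frac{du}{u}.
\]
The logarithmic derivative of $L(z)/L(rz)$ is $(\chi(rz)-\chi(z))/z>0$. The two limits follow from the behaviour of $L$ at $0$ and $\infty$.

(iii) Use (i), (ii) and the identities $\Lambda=\ell(\log\alpha+\log L(z))$ and $\Lambda_z=\psi(\alpha L(z))/\psi(L(z))$, together with $L''>0$.
\end{proof}

Let $V=(\log L)''$, and let $z_*$ be the unique root of $e^zL(z)=2$.

\begin{lemma}\label{l:V}
\begin{enumerate}
\item[(i)] We have $0<z^2V(z)<1/2$, and $z^2V(z)\to0$ as $z\to0$ or $z\to\infty$. Consequently
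\[
\kappa:=\max_{z>0}z\sqrt{V(z)}<1/\sqrt2 .
\]
\item[(ii)] If $z\le z_*$ and $s>z$, then $\chi'(s)<\chi'(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L''=1/(4\sinh^2(z/2))$, $(L')^2=e^{-z}L''$ and $e^{-z}=1-e^{-L}$. Therefore
\[
V(z)=\frac{\omega(L(z))}{4\sinh^2(z/2)},\qquad
\omega(u)=\frac{u-1+e^{-u}}{u^2}=\int_0^1(1-t)e^{-ut}\,dt .
\]
Since $0<\omega<1/2$ on $(0,\infty)$ and $\omega(\infty)=0$, part (i) follows.

For (ii), let $\nu(z)=-\omega'(L(z))/\omega(L(z))$. This is the mean of the probability density on $[0,1]$ proportional to $(1-t)e^{-tL(z)}$. Its variance is at most its mean, so $z\nu'\le\psi\nu<\nu$. Differentiating $\chi=-z(\log L)'$ twice gives
\[
\chi''=-2V-zV'=V\,[z\coth(z/2)-2-\psi\nu]=V\psi\,(b-\nu),
\]
where
\[
b(z)=e^z+1-\frac{2(e^z-1)}z=\sum_{j\ge2}\frac{(j-1)z^j}{(j+1)!}.
\]
As $zb'\ge2b$, the ratio $b/\nu$ increases strictly from $0$ to $\infty$. So $\chi'=-L'/L-zV$ first decreases strictly and then increases to its limit $1$. It therefore suffices to show that $\chi'(z_*)>1$.

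The number $q=e^{-z_*}$ solves $-\log(1-q)=2q$. Since $-\log0.21<1.58$, we have $q>0.79$. At $z_*$ we find $-L'/L=\mu$ and $V=\mu^2$, where $\mu=1/(2(1-q))>2.38$. Moreover
\[
z_*\mu=\frac{-\log q}{2(1-q)}\le\frac1{2\sqrt q}<0.57 .
\]
Thus $\chi'(z_*)=\mu(1-z_*\mu)>2.38\cdot0.43>1$.
\end{proof}

\begin{lemma}\label{l:zeta}
The function $g=1/L$ has $g''<0$ on $(0,z_*)$ and $g''>0$ on $(z_*,\infty)$. For $r>1$, the function
\[
D(z)=g(rz)-g(z)-(r-1)zg'(z)
\]
has exactly one zero $\zeta=\zeta(r)$. It is negative before $\zeta$ and positive after, and $\zeta<z_*$.
\end{lemma}

\begin{proof}
The first claim follows from $g''=L''(2e^{-z}-L)/L^3$. Hence $D(z)<0$ for $z\le z_*/r$ and $D(z)>0$ for $z\ge z_*$. At a zero $z$ of $D$, the average of $g'$ over $[z,rz]$ equals $g'(z)$. Since $g'$ strictly decreases and then increases, this forces $g'(rz)>g'(z)$. So
\[
D'(z)=r\,(g'(rz)-g'(z))-(r-1)zg''(z)>0
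\]
at every zero, and the zero is unique.
\end{proof}

Dividing $D(\zeta)=0$ by $g(\zeta)$ shows that $\zeta$ is the unique point at which the two expressions below agree. We define $\sigma(r)$ as their common value:
\begin{equation}\label{sigma}
\sigma(r)=\frac{L(\zeta)}{L(r\zeta)}=1+(r-1)\chi(\zeta).
\end{equation}

\section{Main results and discussion}

\subsection{Results based on vector majorization}\label{sec:vec}

We first let the shapes and the scales of a parallel system be equalized separately. Let $\mathcal T_n^+$ be the set of matrices such that $\alpha_i\ge\max(1,\alpha_j)$ whenever $\theta_i<\theta_j$. It contains $\mathcal T_n$, and it allows shapes below one at the largest scale. Subscripts in parentheses denote increasing rearrangement.

\begin{theorem}\label{th:row}
For a fixed matrix $A$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A\in\mathcal T_n^+$.
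\item[(b)] $X_{n:n}\ge_{st}X^*_{n:n}$ for every $B$ such that, for $k=1,\dots,n$,
\[
\prod_{i\le k}\alpha_{(i)}\le\prod_{i\le k}\alpha^*_{(i)},\qquad
\sum_{i\ge k}\theta_{(i)}\ge\sum_{i\ge k}\theta^*_{(i)}.
\]
\item[(c)] $X_{n:n}\ge_{st}X^*_{n:n}$ for every $B$ with $A>^{row}B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lambda_z$ is strictly decreasing in $\alpha$,
\begin{equation}\label{swap}
\Lambda(\alpha,z)+\Lambda(\alpha',z')<\Lambda(\alpha',z)+\Lambda(\alpha,z')
\qquad(\alpha<\alpha',\ z<z').
\end{equation}

(a)$\Rightarrow$(b). Label the columns of $A$ so that $\theta_i$ increases and $\alpha_i$ decreases. By \eqref{swap}, arranging the rows of $B$ in the same way can only increase $\sum\Lambda(\alpha_i^*,\theta_i^*y)$, so we may assume this arrangement. Put $z_i=\theta_iy$, $z_i^*=\theta_i^*y$ and $\beta_i=\max(1,\alpha_i)$. Then
\begin{align*}
\Lambda(\alpha_i,z_i)-\Lambda(\alpha_i,z_i^*)&\ge\Lambda_z(\beta_i,z_i^*)\,(z_i-z_i^*),\\
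\Lambda(\alpha_i,z_i^*)-\Lambda(\alpha_i^*,z_i^*)&\ge\psi(\alpha_i^*L(z_i^*))\,\log(\alpha_i^*/\alpha_i).
\end{align*}
The second line is convexity in $\log\alpha$. The first is convexity in $z$ when $\alpha_i\ge1$. When $\alpha_i<1$, the scale $\theta_i$ is maximal, so $z_i\ge z_i^*$, and the first line follows from $\Lambda_z(\alpha_i,\cdot)\ge1$.

On both right-hand sides the first factor is positive and increasing in $i$, by Lemma \ref{l:basic}. The second factor has nonnegative sums over $i\ge k$ for every $k$. Summation by parts and \eqref{laws} give (b).

(b)$\Rightarrow$(c). Majorization of the rows implies both sets of inequalities in (b); see \cite{Ku,MOA}.

(c)$\Rightarrow$(a). Let $\theta_i<\theta_j$. If $\alpha_i<\alpha_j$, interchanging these two shapes contradicts (c), by \eqref{swap}. If $\alpha_i<1$, replace $\theta_i$ and $\theta_j$ by their mean and keep the shapes. As $z\to\infty$,
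\[
\Lambda(\alpha,z)=z-\log\alpha+\tfrac12(\alpha-1)e^{-z}+O(e^{-2z}).
\]
Hence $\sum_k[\Lambda(\alpha_k,\theta_ky)-\Lambda(\alpha_k,\theta_k^*y)]\sim\frac12(\alpha_i-1)e^{-\theta_iy}$ as $y\to\infty$. This is negative, again contradicting (c).
\end{proof}

\begin{remark}\label{rem:row}
For $A\notin\mathcal S_n$, the same interchange of shapes strictly increases $\sum\alpha_iL(\theta_iy)$, and so violates $X_{1:n}\le_{st}X^*_{1:n}$. Thus, for either extreme, row majorization alone cannot give the ordering outside $\mathcal S_n$.
\end{remark}

\subsection{Results based on multivariate chain majorization}\label{sec:chain}

When one doubly stochastic matrix acts on both rows, opposite ordering is no longer necessary. We begin with series systems. Let $\mathcal L_n$ be the set of matrices such that, in the notation \eqref{ar},
\begin{equation}\label{Ln}
a\le\frac{r\log r}{r-1}\qquad\text{whenever }\theta_i<\theta_j .
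\end{equation}
For $n\ge2$ it strictly contains $\mathcal S_n$.

\begin{theorem}\label{th:min}
If $A\in\mathcal L_n$ and $A>B$, then $X_{1:n}\le_{st}X^*_{1:n}$. If $A\notin\mathcal L_n$, this ordering fails for some pair $A'\gg B'$ in which $A'$ is a replication of $A$.
\end{theorem}

\begin{proof}
We first show that $f_0(\alpha,\theta)=-\alpha\log\theta$ satisfies Lemma \ref{l:pair}(a) exactly when $A\in\mathcal L_n$. For $0<w<1$ and $\mu=(1-w)\theta_i+w\theta_j$, that condition reads
\[
w\alpha_j\log(\theta_j/\mu)\le(1-w)\alpha_i\log(\mu/\theta_i).
\]
Divide by $w(\theta_j-\mu)/\mu=(1-w)(\mu-\theta_i)/\mu$ and put $t=\log(\theta_j/\mu)$. The condition becomes
\[
a\le\frac{\psi(t-\log r)}{\psi(t)}\qquad\text{for all }0<t<\log r .
\]
The right side increases in $t$, because $\psi$ is log-concave. Its infimum is $\psi(-\log r)=r\log r/(r-1)$, as claimed.

Let $A\in\mathcal L_n$ and $B=AP$ with $P=(p_{ij})$. The weights $q_{ij}=p_{ij}\alpha_i/\alpha_j^*$ sum to one over $i$. Lemma \ref{l:pair}(b) for $f_0$ gives $\log\theta_j^*\ge\sum_iq_{ij}\log\theta_i$. Since $\ell$ is decreasing and convex,
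\begin{equation}\label{colmin}
\alpha_j^*L(\theta_j^*y)\le\alpha_j^*\sum_iq_{ij}L(\theta_iy)=\sum_ip_{ij}\alpha_iL(\theta_iy).
\end{equation}
Sum over $j$ and use \eqref{laws}.

Conversely, suppose the minima are ordered for a pair $A'\gg B'$. The two shape rows have the same sum, so letting $y\to0$ in \eqref{laws} gives $f_0[B']\le f_0[A']$. If this holds for all replications $A'$, Lemma \ref{l:pair} gives $A\in\mathcal L_n$.
\end{proof}

Weighting the logarithms of the scales by the shapes, as in \eqref{colmin}, is in the spirit of \cite{H2}. Condition \eqref{Ln} identifies when matrix majorization produces such a weighted comparison.

If $A$ has only two distinct scales, each of the four orders is decided by one inequality. Equivalences of this kind are known when both samples consist of two groups \cite{Ma,ZB}. Here the second sample may have $n$ different scales, and the shapes may be unequal.

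\begin{theorem}\label{th:two}
Suppose the $\theta_i$ take exactly two values $u<v$, all $\theta_i^*$ lie in $[u,v]$, and $\sum\alpha_i=\sum\alpha_i^*$. (The last two conditions hold if $A>B$.) Then
\begin{align*}
X_{1:n}\le_{rf}X^*_{1:n}&\iff X_{1:n}\le_{st}X^*_{1:n}\iff\sum\alpha_i\log\theta_i\le\sum\alpha_i^*\log\theta_i^*,\\
X_{1:n}\le_{lr}X^*_{1:n}&\iff X_{1:n}\le_{fr}X^*_{1:n}\iff\sum\alpha_i\theta_i\le\sum\alpha_i^*\theta_i^*.
\end{align*}
\end{theorem}

\begin{proof}
Put $H(y)=\sum\alpha_iL(\theta_iy)$ and $R(y)=-yH'(y)=\sum\alpha_i\psi(\theta_iy)$, and define $H^*,R^*$ likewise. The survival function of $X_{1:n}$ is $e^{-H}$ and its failure rate is $\phi R/x$. As $y\to0$,
\begin{equation}\label{small}
H=-\sum\alpha_i\log(\theta_iy)+o(1),\qquad
R=\sum\alpha_i-\frac y2\sum\alpha_i\theta_i+O(y^2).
\end{equation}
So in each line the middle statement implies the last. It remains to deduce the first from the last.

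Let $(K,\tau)=(L,\log)$ for the first line and $(K,\tau)=(\psi,\mathrm{id})$ for the second. Put $G(y)=\sum\alpha_iK(\theta_iy)$. We claim that $G^*/G$ is decreasing.

Fix $y$, and put $\beta=-yG'(y)/G(y)$ and $h(z)=-zK'(z)-\beta K(z)$. Then $\sum\alpha_ih(\theta_iy)=0$. By Lemma \ref{l:basic}, $h/K$ is increasing, so $h(uy)\le0\le h(vy)$. In the two cases, respectively,
\[
\frac{dh}{d\tau}=\psi\Bigl(\beta+\frac{z\psi'}{\psi}\Bigr),\qquad
\frac{dh}{d\tau}=(-\psi')\Bigl(1+\beta+\frac{z\psi''}{\psi'}\Bigr).
\]
Each is a positive decreasing function times a decreasing function. So, as a function of $\tau$ on $[\tau(uy),\tau(vy)]$, $h$ is first increasing and concave and then decreasing. Either part may be empty.

Let $\mathrm{ch}$ be the chord of $h$ over this interval. Its slope is nonnegative. On the decreasing part, $h\ge h(vy)\ge\mathrm{ch}$. On the concave part, $h\ge\mathrm{ch}$ at both ends, and hence throughout. The assumed inequality now gives
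\[
\sum\alpha_i^*h(\theta_i^*y)\ge\sum\alpha_i^*\,\mathrm{ch}(\tau(\theta_i^*y))
\ge\sum\alpha_i\,\mathrm{ch}(\tau(\theta_iy))=0 .
\]
This says $(\log G^*)'\le(\log G)'$, which proves the claim. Since $G^*/G\to1$ as $y\to0$, we also have $G^*\le G$.

In the first case we have obtained $H^*\le H$ and $R^*/H^*\ge R/H$. The reversed failure rate of $X_{1:n}$ is $(\phi/x)(R/H)\psi(H)$, so $X_{1:n}\le_{rf}X^*_{1:n}$.

In the second case $R^*/R$ is decreasing and at most one, so $H-H^*$ is decreasing too. The density ratio $(R^*/R)e^{H-H^*}$ therefore decreases in $y$, that is, increases in $x$.
\end{proof}

The next theorem shows that $\mathcal S_n$ is the exact class for the failure rate order. No replication is involved. The sufficiency in (i) is close to results of \cite{H1,H2,Ku}; the point here is the characterization.

\begin{theorem}\label{th:strong}
Fix $A$. In each statement below, $B$ ranges over all matrices with $A>B$. The statements remain true if $B$ ranges only over those with $A\gg B$.
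\begin{enumerate}
\item[(i)] $X_{1:n}\le_{fr}X^*_{1:n}$ for all $B$ if and only if $A\in\mathcal S_n$.
\item[(ii)] $X_{1:n}\le_{lr}X^*_{1:n}$ for all $B$ if and only if $A\in\mathcal S_n$ and the $\theta_i$ take at most two values.
\item[(iii)] $X_{1:n}\le_{rf}X^*_{1:n}$ for all $B$ if and only if $X_{1:n}\le_{st}X^*_{1:n}$ for all $B$ and the $\theta_i$ take at most two values.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $f=-\alpha\theta$, Lemma \ref{l:pair}(a) reads $w(1-w)(\alpha_i-\alpha_j)(\theta_i-\theta_j)\le0$. So $A\in\mathcal S_n$ gives $\theta_j^*\ge\sum_iq_{ij}\theta_i$, with $q_{ij}$ as in the proof of Theorem \ref{th:min}. As $\psi$ is decreasing and convex, the argument of \eqref{colmin} gives $R^*\le R$.

Conversely, averaging columns $i$ and $j$ changes $\sum\alpha_k\theta_k$ by $-\frac12(\alpha_i-\alpha_j)(\theta_i-\theta_j)$. By \eqref{small}, which is valid for any matrix, the failure rate order requires this change to be nonnegative.

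(ii), (iii) With one scale value the two minima have the same law. With two values, apply Theorem \ref{th:two} and (i). With three or more, choose $i,j$ with $\min_k\theta_k<\theta_i<\theta_j$ and average these two columns. Then $H-H^*\sim\alpha_ie^{-\theta_iy}=o(H)$ as $y\to\infty$. The ratio $(1-e^{-H^*})/(1-e^{-H})$ of the distribution functions is thus nonconstant and tends to $1$ at both ends. So the reversed failure rate order fails, and with it the likelihood ratio order.
\end{proof}

We turn to parallel systems, where the size of the shapes matters as well as their ratio. For $a>0$, $r>1$ and $0\le w\le1$, put
\[
a_w=1-w+wa,\qquad r_w=1-w+wr,\qquad \lambda_w(z)=a_wL(r_wz).
\]
Let $c(a,r)\in[0,\infty]$ be the infimum of the numbers $c>0$ such that
\begin{equation}\label{star}
L(c\lambda_w(z))\le(1-w)L(c\lambda_0(z))+wL(c\lambda_1(z))
\end{equation}
for all $w\in[0,1]$ and $z>0$, with $\inf\emptyset=\infty$. Let $\mathcal H_n$ be the set of matrices such that, in the notation \eqref{ar}, $\alpha_i\ge c(a,r)$ whenever $\theta_i<\theta_j$.

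\begin{theorem}\label{th:max}
If $A\in\mathcal H_n$ and $A>B$, then $X_{n:n}\ge_{st}X^*_{n:n}$. If $A\notin\mathcal H_n$, this ordering fails for some pair $A'\gg B'$ in which $A'$ is a replication of $A$.
\end{theorem}

\begin{proof}
For $c'>c$, the function $\Lambda(c'/c,\cdot)$ is increasing and convex, and it maps $L(c\lambda)$ to $L(c'\lambda)$. So \eqref{star} for $c$ implies \eqref{star} for $c'$. By continuity, a number $c>0$ satisfies \eqref{star} for all $w,z$ exactly when $c\ge c(a,r)$.

The function $f_y(\alpha,\theta)=\Lambda(\alpha,\theta y)$ is convex in $\alpha$. For it, Lemma \ref{l:pair}(a) is \eqref{star} with $c=\alpha_i$ and $z=\theta_iy$. This holds for all $y$ exactly when $A\in\mathcal H_n$. Both claims now follow from Lemma \ref{l:pair} and \eqref{laws}.
\end{proof}

To apply this criterion one has to locate the threshold. Recall $\kappa<1/\sqrt2$ from Lemma \ref{l:V} and $\sigma(r)$ from \eqref{sigma}.

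\begin{theorem}\label{th:c}
Let $a>0$ and $r>1$.
\begin{enumerate}
\item[(i)] If $|a-1|\ge\kappa(r-1)$, then $c(a,r)=0$. No smaller constant than $\kappa$ has this property for all $r>1$.
\item[(ii)] $c(1,r)=1$, and $c(a,r)<1$ for $a<1$.
\item[(iii)] $c(a,r)=\infty$ if and only if $1<a\le\sigma(r)$.
\end{enumerate}
In particular, $\mathcal T_n\subsetneq\mathcal T_n^+\subsetneq\mathcal H_n$ for $n\ge2$.
\end{theorem}

\begin{proof}
The function
\[
Q(w,z)=\frac{\log\lambda_w-(1-w)\log\lambda_0-w\log\lambda_1}{w(1-w)}
\]
extends continuously to $[0,1]\times(0,\infty)$. Call $z$ \emph{good} if $Q(\cdot,z)\ge0$. Since $\ell$ is decreasing and convex, \eqref{star} holds at a good $z$ for every $c$. We have
\begin{equation}\label{second}
\partial_w^2\log\lambda_w=-\Bigl(\frac{a-1}{a_w}\Bigr)^2+\Bigl(\frac{r-1}{r_w}\Bigr)^2(r_wz)^2V(r_wz).
\end{equation}
By Lemma \ref{l:V}(i), if $a\ne1$, then all $z$ outside a compact subset of $(0,\infty)$ are good.

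(i) If $a\le r$, then $a_w\le r_w$, so $|a-1|/a_w\ge\kappa(r-1)/r_w$. If $a>r$, then $(a-1)/a_w\ge(r-1)/r_w$. In both cases \eqref{second} is nonpositive, so every $z$ is good.

Now let $0\le\kappa'<\kappa$ and $|a-1|=\kappa'(r-1)$, and let $z$ maximize $z^2V(z)$. For $r$ close to $1$, \eqref{second} is positive for all $w$, so $Q(1/2,z)<0$. Since $L(c\lambda)=-\log c-\log\lambda+o(1)$ as $c\to0$, inequality \eqref{star} fails for all small $c$.

(ii) For $a=1$, \eqref{star} is Jensen's inequality for $\Lambda(c,\cdot)$, so $c(1,r)=1$ by Lemma \ref{l:basic}(iii).

For $a<1$ we have $\Lambda_z(a,\cdot)\ge1$, so $\Lambda(a,rz)\ge\Lambda(a,r_wz)+(r-r_w)z$. Hence, at $c=1$, the right side of \eqref{star} minus the left side is at least
\[
(1-w)\Lambda(1,r_wz)+w\Lambda(a,r_wz)-\Lambda(a_w,r_wz).
\]
As $\Lambda_{\alpha\alpha}>0$, this is at least $\delta w(1-w)$, for some $\delta>0$, on a compact set containing all $z$ that are not good. The difference of the two sides of \eqref{star}, divided by $w(1-w)$, extends continuously to $w=0,1$, jointly in $(c,w,z)$. So \eqref{star} also holds for some $c<1$.

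(iii) By (ii) we may take $a>1$. By Lemma \ref{l:basic}(ii) there is a unique $z_0$ with $L(z_0)/L(rz_0)=a$. We have $\lambda_0<\lambda_1$ for $z<z_0$, equality at $z_0$, and $\lambda_0>\lambda_1$ for $z>z_0$. Also $a-\sigma(r)$ has the sign of $z_0-\zeta$. With $g$ and $D$ as in Lemma \ref{l:zeta},
\[
\frac{\lambda_w(z_0)}{\lambda_0(z_0)}=1+\frac{E(w)}{g(r_wz_0)},\qquad
E(w)=(1-w)g(z_0)+wg(rz_0)-g(r_wz_0).
\]
Here $E(0)=E(1)=0$ and $E'(0)=D(z_0)$.

\emph{Case $a<\sigma(r)$.} Then $E'(0)<0$, so $\lambda_w(z_0)<\lambda_0(z_0)=\lambda_1(z_0)$ for small $w>0$. Thus \eqref{star} fails for every $c$.

\emph{Case $a=\sigma(r)$.} Put
\[
d(z)=\log(\lambda_1/\lambda_0),\qquad
m(z)=\partial_w\log\lambda_w|_{w=0}=a-1-(r-1)\chi(z).
\]
Both vanish at $\zeta$. If \eqref{star} held for some $c$, differentiating it at $w=0$ would give, with $t=\log(c\lambda_0(z))$,
\[
\ell(t+d(z))-\ell(t)-\ell'(t)m(z)\ge0\qquad\text{for all }z.
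\]
The left side vanishes at $\zeta$, and its derivative there is $\ell'(t)(d'-m')$. By Lemma \ref{l:V}(ii),
\[
\zeta\,(d'(\zeta)-m'(\zeta))=\chi(\zeta)+(r-1)\zeta\chi'(\zeta)-\chi(r\zeta)>0 .
\]
So the left side changes sign at $\zeta$, a contradiction.

\emph{Case $a>\sigma(r)$.} Now $E'(0)>0$. By Lemma \ref{l:zeta}, $E$ is convex on an initial interval, possibly empty, and strictly concave afterwards. Hence $E>0$ on $(0,1)$ and $E'(1)<0$. So $Q(\cdot,z_0)>0$ on $[0,1]$, and some interval $[z_1,z_2]$ with $z_1<z_0<z_2$ consists of good points. It remains to prove \eqref{star}, for large $c$, on two compact intervals $[\varepsilon,z_1]$ and $[z_2,1/\varepsilon]$.

The ratio $\lambda_w/\lambda_0$ decreases in $z$, and $z_1$ is good. So on $[\varepsilon,z_1]$,
\[
\frac{\lambda_w(z)}{\lambda_0(z)}\ge\Bigl(\frac{\lambda_1(z_1)}{\lambda_0(z_1)}\Bigr)^w,
\]
and therefore $\lambda_w-\lambda_0\ge\delta w$ for some $\delta>0$. Put $\Phi(w)=L(c\lambda_w)/L(c\lambda_0)$. Both $e^sL(s)$ and $-L'(s)/L(s)$ are decreasing in $s$. Hence, for $c\ge1$,
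\[
\Phi(w)\le e^{-c\delta w},\qquad|\Phi'(w)|\le Mc\,e^{-c\delta w},
\]
with $M$ independent of $c$, $w$ and $z\in[\varepsilon,z_1]$.

For large $c$ it follows that $\Phi(w)\le e^{-2w}\le1-w$ on $[0,\frac12]$. It also follows that $\Phi(1)\le\frac12$ and that $|\Phi'|\le\frac12$ on $[\frac12,1]$. On the latter interval, therefore,
\[
\Phi(w)\le\Phi(1)+\tfrac12(1-w)\le w\Phi(1)+1-w .
\]
Thus $\Phi(w)\le1-w+w\Phi(1)$ on $[0,1]$, which is \eqref{star}.

On $[z_2,1/\varepsilon]$ the ratio $\lambda_w/\lambda_1$ increases in $z$. In the same way we get $\lambda_w-\lambda_1\ge\delta'(1-w)$ with $\delta'>0$. The same estimate applies, with $\lambda_0$ and $\lambda_1$ interchanged and $w$ replaced by $1-w$.
\end{proof}

For orientation, $\kappa\approx0.63$ and $\sigma(2)\approx1.50$; these numerical values are not used in any proof. Part (iii) says that $A$ can be brought into $\mathcal H_n$, by multiplying all shapes by one large constant, exactly when no pair satisfies $1<a\le\sigma(r)$.

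\begin{example}
Let
\[
A_1=\begin{bmatrix}3&4&5\\1&2&4\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.1&0.2&0.4\\1&2&4\end{bmatrix}.
\]
Since $5/4<4/3<2\log2$ and $5/3<\frac43\log4$, we have $A_1\in\mathcal L_3$. So $X_{1:3}\le_{st}X^*_{1:3}$ whenever $A_1>B$. In $A_2$ every pair has $a=r$, so $A_2\in\mathcal H_3$, and $X_{3:3}\ge_{st}X^*_{3:3}$ whenever $A_2>B$. In both matrices every pair of columns violates opposite ordering, and in $A_2$ every shape is below one. By Remark \ref{rem:row}, neither conclusion holds under row majorization.
\end{example}

The proofs bound each column separately, so the sufficient conditions carry over to dependent components. Call a copula $C$ \emph{admissible} if $t\mapsto C(e^{-t_1},\dots,e^{-t_n})$ is Schur-concave. An Archimedean copula $\varphi(\sum\varphi^{-1}(u_i))$ with log-convex generator $\varphi$ is admissible, because $\varphi^{-1}(e^{-t})$ is then convex. This condition on generators is familiar from \cite{LF}.

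\begin{corollary}\label{cor:dep}
Let $A>B$. If $A\in\mathcal L_n$ and the two samples share an admissible survival copula, then $X_{1:n}\le_{st}X^*_{1:n}$. If $A\in\mathcal H_n$ and they share an admissible copula, then $X_{n:n}\ge_{st}X^*_{n:n}$.
\end{corollary}

\begin{proof}
Put $t_i=\alpha_iL(\theta_iy)$ in the first case and $t_i=\Lambda(\alpha_i,\theta_iy)$ in the second. By \eqref{colmin} and Lemma \ref{l:pair}(b), respectively, $t^*\le tP$ coordinatewise. Hence $C(e^{-t^*})\ge C(e^{-tP})\ge C(e^{-t})$. The outer terms are the survival functions of the minima in the first case, and the distribution functions of the maxima in the second.
\end{proof}

Extensions to $k$-out-of-$n$ systems are proposed in \cite{Bi}. When both rows vary, there is no analogue of Theorems \ref{th:min} and \ref{th:max} for the intermediate order statistics.

\begin{proposition}
Let $1<k<n$, let neither row of $A$ be constant, and let $B=\bar A$. Then $A\gg B$, but $X_{k:n}$ and $X^*_{k:n}$ are not comparable in the usual stochastic order.
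\end{proposition}

\begin{proof}
The probability of a finite union lies between the largest individual probability and their sum. So, up to bounded factors, $P(X_{k:n}>x)$ is $y^{\alpha_{(1)}+\dots+\alpha_{(n-k+1)}}$ as $y\to0$. Likewise $P(X_{k:n}\le x)$ is $e^{-(\theta_{(1)}+\dots+\theta_{(k)})y}$ as $y\to\infty$. Both sums are strictly smaller for $A$ than for $\bar A$. Thus $X_{k:n}$ has the heavier tail at both ends, and the distribution functions cross.
\end{proof}

\section{Discussion and Conclusion}\label{sec:con}

For independent $EG_2$ components with a common inner shape, the assumptions in the chain majorization theorem of \cite{Bi} correspond to stronger statements than the one made there. The class $\mathcal S_n$ is exact for the failure rate order of series systems. The enlargement $\mathcal T_n^+$ of $\mathcal T_n$ is exact for the usual stochastic order of parallel systems under row majorization. For the usual stochastic order under chain or matrix majorization, the exact classes are $\mathcal L_n$ and $\mathcal H_n$, provided component types may be repeated.

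Two questions remain. If repetition is excluded, $\mathcal L_n$ and $\mathcal H_n$ are still sufficient, but we have not characterized all matrices of a given size for which the usual stochastic order holds. We also have no closed formula for $c(a,r)$ where it is positive and finite, apart from $c(1,r)=1$.

\end{document}
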